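\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,parskip,hyperref}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Minimizers and equilibria under local congestion]{A sharp Dini condition for minimizers to be equilibria in periodic mean field games with local congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider first order potential mean field games on the torus whose running cost contains a local congestion term of power growth in addition to a continuous nonlocal coupling. The Lagrangian is independent of the position and has a bounded, uniformly positive Hessian, and the initial distribution has a density. We prove that if the running cost is Dini continuous in space, then every minimizer of the potential is a Nash equilibrium: almost every trajectory is optimal among all curves with the same starting point. In dimension at least two, the Dini condition is sharp. For every modulus that violates it, we construct a time-dependent congestion cost with that modulus for which the potential has minimizers but the game has no equilibrium of finite potential, however the cost is defined on null sets.
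\end{abstract}

\maketitle

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, model competition among a continuum of small players. Such a game is called potential when the cost of one player is the first variation of a functional of the whole population. One then expects to find equilibria by minimizing that functional. This article asks when that expectation is correct for deterministic games in which a player pays for the density of the crowd at his own position.

We use the Lagrangian description. The population is a probability measure $\eta$ on curves in the torus $\T$. Its distribution at time $t$ is $m^\eta(t)$, with density $m^\eta(t,x)$, and $m^\eta(0)=m_0$ is given. A player who follows the curve $\gamma$ pays, at least formally,
\begin{equation}\label{formal J}
J(\eta,\gamma)=\int_0^T\Big(L(\dot\gamma)+\phi\big(t,\gamma,m^\eta(t,\gamma)\big)+f\big(m^\eta(t),\gamma\big)\Big)\dd t+g\big(m^\eta(T),\gamma(T)\big).
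\end{equation}
The couplings $f$ and $g$ are continuous functions of a measure and a point, and they are the linear derivatives of functions $F$ and $G$. The local coupling $\phi$ is modeled on $\phi(t,x,\rho)=a(t,x)\rho^q$ with $q>0$. Writing $\Phi(t,x,\rho)=\int_0^\rho\phi(t,x,r)\dd r$, the potential is
\begin{equation}\label{potential}
\cJ(\eta)=\int\!\!\int_0^T L(\dot\gamma)\dd t\dd\eta+\int_0^T\!\!\int_{\T}\Phi(t,x,m^\eta)\dd x\dd t+\int_0^T F\big(m^\eta(t)\big)\dd t+G\big(m^\eta(T)\big).
\end{equation}

When $\phi=0$, Graber \cite[Theorem 2.4]{G} proved that every minimizer of $\cJ$ is a Nash equilibrium, with no regularity of the couplings beyond continuity. He also points to local couplings as the natural mean field counterpart of the congestion games of classical game theory. His theorem does not cover them, since the value of a density at a point is not a continuous function of the measure.

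We extend that theorem to local couplings of power growth and determine the continuity that the extension requires. We assume that $L=L(v)$ has a bounded, uniformly positive Hessian and that $m_0$ has a density. Let $\omega$ be a concave modulus of continuity in $x$ for $\phi$ and $f$. The deciding condition is that of Dini:
\begin{equation}\label{dini}
\int_0^1\frac{\omega(r)}{r}\dd r<\infty .
\end{equation}
\begin{enumerate}
\item If \eqref{dini} holds, then every minimizer with finite potential is a Nash equilibrium against all competing curves, on the whole interval $[0,T]$ (Theorem \ref{thm:main}). The density $m_0$ may be unbounded, $g$ need only be continuous, and $F$ and $G$ need not be convex.
\item If \eqref{dini} fails and $d\ge2$, then there is a positive coefficient $a(t,x)$ with modulus $\omega$ such that the game with $L=\frac12|v|^2$, $\phi=a\rho^q$, $f=g=0$, and $m_0=1$ has no equilibrium of finite potential, although its potential is convex and attains its minimum (Theorem \ref{thm:sharp}).
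\end{enumerate}
In particular, any H\"older modulus is sufficient, and for $d\ge2$ the modulus $|\log r|^{-\alpha}$ is sufficient exactly when $\alpha>1$. We do not treat state constraints or position-dependent Lagrangians, both of which \cite{G} allows when $\phi=0$.

\subsection{Earlier results on minimizers and equilibria}

For nonlocal couplings, the passage from minimizers to equilibria is known in great generality. H\"ofer and Soner \cite{HS} prove it for stochastic dynamics with jumps and common noise. Mazanti, Pfeiffer, and Sadeghi Arjmand \cite{MPS} identify equilibria with critical points for pairwise interactions on Polish spaces. Neither result applies to a cost that depends on pointwise values of the density.

For local couplings there is a well-developed theory of weak solutions of the PDE system \cite{C,CG}, but the optimality of individual trajectories is more delicate. The function $h=\phi(t,x,m^\eta)$ is defined only almost everywhere, so \eqref{formal J} has no meaning until a representative is chosen. Following Ambrosio and Figalli \cite{AF}, the works \cite{CMS,BCS} take the upper limit $\hat h$ of averages over balls. They obtain optimality among those curves along which the maximal function of $h$ is integrable. This restriction disappears if $h$ is bounded, as explained in \cite{S}.

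The closest earlier result is due to Lavenant and Santambrogio \cite{LS}. They bound the density for $L=\frac12|v|^2$ and running costs $\phi(\rho)+V(x)$ with $V$ Lipschitz. Their bound is local in time, and it reaches $t=T$ when the terminal cost consists of a congestion term and a $C^{1,1}$ function. They also allow convex domains and more general growth of $\phi$ than we do. Under stronger smoothness assumptions, elliptic methods give regular solutions \cite{Mu}. Games with both a local and a nonlocal term are studied in \cite{DS}, where equilibria are first obtained in a formal, variational sense.

Theorem \ref{thm:main} lowers the required regularity from Lipschitz to Dini and allows nonquadratic Lagrangians and variable coefficients in the congestion term. It also needs no bound on $h$ near $t=0$ or $t=T$. Theorem \ref{thm:sharp} shows that for merely continuous data, some restriction on the competing curves is unavoidable. We know of no earlier example of this kind.

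\subsection{Connection to elliptic regularity}

Our starting point is the energy inequality of \cite{LS}, which comes from time discretization and McCann's displacement convexity \cite{Mc}; see also \cite{GS}. This inequality differentiates the cost in $x$. For elliptic equations with rough coefficients, one usually compares with a problem whose coefficients are frozen on a small ball; De Filippis and Mingione \cite{DM} combine such comparisons with De Giorgi's iteration. Here we smooth the coefficients only at large values of the density. The resulting error is controlled by a superlevel set of the density, which is the quantity that the iteration follows. We then reach the endpoints of the time interval through a comparison principle for value functions.

The counterexample is related to the fact that elliptic equations with continuous, non-Dini coefficients can have solutions with unbounded gradient \cite{JMV}. We change the gradient of the value function along a curve by means of many nested layers with affine cores, as in the coated inclusions of composite materials. We alternate this with fast oscillations of the curve, in the manner of convex integration.

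Section \ref{sec:main} contains the assumptions and the proof of the positive result. Section \ref{sec:sharp} constructs the counterexample, and Section \ref{sec:conclusion} lists the cases left open.

\section{Minimizers are equilibria under the Dini condition}\label{sec:main}

\subsection{Preliminaries}

Let $\T=\R^d/\mathbb{Z}^d$ and $Q=(0,T)\times\T$. We write $\Gamma$ for the set of absolutely continuous curves $\gamma:[0,T]\to\T$ with $\dot\gamma\in L^2$, equipped with the uniform topology. For a finite nonnegative measure $\eta$ on $\Gamma$, let $m^\eta(t)$ be its image under $\gamma\mapsto\gamma(t)$. Absolutely continuous measures are identified with their densities. We call $\eta$ \emph{admissible}, and write $\eta\in\sM(m_0)$, if
\[
m^\eta(0)=m_0,\qquad \int_\Gamma\int_0^T|\dot\gamma|^2\dd t\dd\eta<\infty,\qquad m^\eta\in L^{1+q}(Q).
\]
Under the assumptions below, these are the measures with finite potential. If $m_0\in L^{1+q}$, then constant curves give an admissible measure.

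For $h\in L^1(Q)$ bounded below, let $h_r(t,x)$ be the average of $h(t,\cdot)$ over $B_r(x)$, and set
\[
\hat h(t,x)=\limsup_{r\to0}h_r(t,x).
\]
Changing $h$ on a null set affects $\hat h(t,\cdot)$ only for a null set of times, so the integral of $\hat h$ along every curve is well defined. Since $\hat h=h$ a.e., every admissible $\eta$ satisfies
\begin{equation}\label{fubini}
\int_\Gamma\int_0^T\hat h(t,\gamma(t))\dd t\dd\eta=\int_Q h\,m^\eta .
\end{equation}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. For a modulus, $\omega(r)/r$ is nonincreasing, and \eqref{dini} is equivalent to $\sum_{j\ge0}\omega(2^{-j})<\infty$.

\subsection{Assumptions}

Fix $q>0$, $C_0\ge1$, and a modulus $\omega$.

\begin{assumption}\label{as:L}
$L\in C^2(\R^d)$ and $C_0^{-1}I\le D^2L\le C_0I$.
\end{assumption}

The Legendre transform $L^*$ then has the same properties.

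\begin{assumption}\label{as:phi}
The function $\phi:[0,T]\times\T\times[0,\infty)\to\R$ is Borel and is continuous in $(x,\rho)$. For $\rho>0$ it has a derivative $\partial_\rho\phi$, also continuous in $(x,\rho)$, and
\[
|\phi(t,x,0)|\le C_0,\qquad C_0^{-1}\rho^{q-1}\le\partial_\rho\phi(t,x,\rho)\le C_0\rho^{q-1}.
\]
\end{assumption}

\begin{assumption}\label{as:fg}
The functions $f$ and $g$ are continuous on $\mathscr{P}(\T)\times\T$ and are linear derivatives of $F$ and $G$. That is,
\[
F(m')-F(m)=\int_0^1\!\!\int_{\T} f\big(m+s(m'-m),x\big)\dd(m'-m)(x)\dd s,
\]
and likewise for $G$.
\end{assumption}

\begin{assumption}\label{as:omega}
For all $t,x,y,\rho$, and $m$,
\[
|\phi(t,x,\rho)-\phi(t,y,\rho)|\le\omega(|x-y|)(1+\rho^q),\qquad |f(m,x)-f(m,y)|\le\omega(|x-y|).
\]
\end{assumption}

For admissible $\eta$, we define $J(\eta,\gamma)\in(-\infty,\infty]$ by \eqref{formal J}, reading the local term as $\hat h(t,\gamma(t))$ with $h=\phi(t,x,m^\eta)$. We call $\eta$ a \emph{Nash equilibrium} if $\eta$-a.e.\ $\gamma$ satisfies
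\[
J(\eta,\gamma)\le J(\eta,\gamma')\qquad\text{for every }\gamma'\in\Gamma\text{ with }\gamma'(0)=\gamma(0).
\]
In \cite{G} this is required on the whole support of $\eta$. We use the almost everywhere form, as is customary for local couplings, because $J(\eta,\cdot)$ need not be lower semicontinuous.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:L}--\ref{as:omega} hold with $\omega$ satisfying \eqref{dini}. Let $m_0$ be a probability density such that $\sM(m_0)\ne\emptyset$. Then $\cJ$ has a minimizer in $\sM(m_0)$, and every minimizer $\eta$ is a Nash equilibrium. Moreover, $m^\eta$ is bounded on $[s,T-s]\times\T$ for every $s>0$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{A convex problem}

Let $b$ satisfy Assumption \ref{as:phi}, and put $B(t,x,\rho)=\int_0^\rho b(t,x,r)\dd r$. We often omit the arguments $(t,x)$. Let $u_T\in C(\T)$, and let $m_0\ge0$ be integrable, with any positive total mass, such that $\sM(m_0)\neq\emptyset$. Define
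\[
A(\gamma)=\int_0^TL(\dot\gamma)\dd t+u_T(\gamma(T)),\qquad \cK(\eta)=\int_\Gamma A\dd\eta+\int_QB(m^\eta).
\]
We refer to the minimization of $\cK$ over $\sM(m_0)$ as the problem with data $(b,u_T,m_0)$. The bounds on $\partial_\rho b$ give
\begin{equation}\label{bregman}
\big(b(\rho')-b(\rho)\big)(\rho'-\rho)\ \ge\ B(\rho')-B(\rho)-b(\rho)(\rho'-\rho)\ \ge\ c\,\big|(\rho')^{\frac{1+q}2}-\rho^{\frac{1+q}2}\big|^2 ,
\end{equation}
all three quantities being comparable to $(\rho+\rho')^{q-1}(\rho-\rho')^2$.

\begin{lemma}\label{lem:convex}
{\rm(a)} $\cK$ has a minimizer, and all minimizers have the same density $m$. A measure $\eta\in\sM(m_0)$ is a minimizer if and only if
\begin{equation}\label{VI}
\int_\Gamma A\dd(\eta'-\eta)+\int_Qb(m^\eta)\,(m^{\eta'}-m^\eta)\ge0\qquad\forall\eta'\in\sM(m_0).
\end{equation}
{\rm(b)} Let $\eta_n$ be finite measures on $\Gamma$ with $m^{\eta_n}(0)\to m_0$ narrowly. Let $\mu_n\ge0$ be functions with $\mu_n-m^{\eta_n}\to0$ in distributions on $Q$, and suppose that
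\[
\limsup_n\Big(\int_\Gamma A\dd\eta_n+\int_QB(\mu_n)\Big)\le\inf_{\sM(m_0)}\cK .
\]
Then $\mu_n\to m$ in $L^{1+q}(Q)$, and $\int A\dd\eta_n\to\int A\dd\eta$ for any minimizer $\eta$.
\end{lemma}

\begin{proof}
Take a sequence as in (b), for instance a minimizing sequence with $\mu_n=m^{\eta_n}$. The function $A$ is bounded below and has compact sublevel sets, and $B\ge c\rho^{1+q}-C$. Along a subsequence, therefore, $\eta_n\to\eta$ narrowly and $\mu_n\rightharpoonup m^\eta$ in $L^{1+q}$. Both terms of the functional are lower semicontinuous. Hence $\eta$ is a minimizer and each term converges. Integrating the second inequality in \eqref{bregman} with $\rho'=\mu_n$ and $\rho=m^\eta$ gives strong convergence.

The density $m^\eta$ is unique by strict convexity of $B$, and so $\int A\dd\eta$ is the same for all minimizers. Thus the whole sequence converges. Finally, \eqref{VI} says that the convex function $s\mapsto\cK(\eta+s(\eta'-\eta))$ has a nonnegative derivative at $s=0$.
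\end{proof}

The nonlocal terms are removed by linearization, as in \cite{BC}.

\begin{lemma}\label{lem:reduction}
Under the hypotheses of Theorem \ref{thm:main}, $\cJ$ has a minimizer. Every minimizer $\eta$ also minimizes $\cK$ for
\[
b(t,x,\rho)=\phi(t,x,\rho)+f(m^\eta(t),x),\qquad u_T=g(m^\eta(T),\cdot).
\]
With $h=b(m^\eta)$, we have $J(\eta,\gamma)=A(\gamma)+\int_0^T\hat h(t,\gamma(t))\dd t$.
\end{lemma}

\begin{proof}
Assumption \ref{as:fg} makes $F$ and $G$ continuous, so the preceding compactness argument gives a minimizer. Since $f$ and $g$ are bounded and $|\phi|\le C(1+\rho^q)$, we may differentiate $\cJ(\eta+s(\eta'-\eta))$ at $s=0$ under the integral signs. The result is \eqref{VI}. The formula for $J$ holds because $f$ is continuous in $x$.
\end{proof}

After enlarging $C_0$ and replacing $\omega$ by $3\omega$, this function $b$ satisfies Assumption \ref{as:phi} and
\begin{equation}\label{b modulus}
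|b(t,x,\rho)-b(t,y,\rho)|\le\omega(|x-y|)\,\rho^q\qquad\text{for }\rho\ge1 .
\end{equation}

\subsection{An energy inequality at high densities}

We treat an interior case and a global case together.
\begin{itemize}
\item[(I)] $I$ is an open subinterval of $(0,T)$, and $I^s$ is the open interval obtained by shortening $I$ by $s$ at each end. We set $\kappa=0$ and $k_*=1$.
\item[(G)] $m_0$ is bounded, $u_T\in C^2$, and $I=I^s=[0,T]$. We set $\kappa=\|\dv DL^*(-Du_T)\|_\infty$ and $k_*=\max\{1,\|m_0\|_\infty\}^{(1+q)/2}$.
\end{itemize}
The constants in the estimates depend only on $d,q,T,C_0$, and $\kappa$. For the optimal density $m$, put
\[
w=(e^{-\kappa t}m)^{\frac{1+q}2}.
\]
Let $\Theta(z)=z-1+e^{-z}$ for $z\ge0$ and $\Theta(z)=0$ for $z<0$. This function is convex and nondecreasing, and $\rho\,\Theta'(\log(\rho/l))=(\rho-l)_+$ for $l>0$.

The next lemma adapts the estimate of \cite{LS}. It is essential for us that it requires regularity in $x$ only above a given density.

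\begin{lemma}\label{lem:energy}
Let $k\ge k_*$ and $l(t)=k^{2/(1+q)}e^{\kappa t}$. Suppose that for $t\in I$ and $\rho\ge l(t)$, the function $b$ is $C^1$ in $(x,\rho)$ with $|D_xb|\le\Lambda\rho^q$. Set $E(t)=\int_{\T}m\,\Theta(\log(m/l(t)))\dd x$. Then for $0<s<1$,
\begin{equation}\label{energy}
\operatorname*{ess\,sup}_{t\in I^s}E(t)+\int_{I^s}\!\int_{\T}|D(w-k)_+|^2\le C(s^{-2}+\Lambda^2)\int_I\int_{\{w\ge k\}}w^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: discretization.}
Let $\tau=T/N$ and $t_i=i\tau$, and let $b_i,B_i$ be the averages of $b,B$ over $t\in(t_{i-1},t_i)$. Let $\cT$ be the optimal transport cost associated with
\[
c_\tau(x,y)=\min\{\tau L(v):x+\tau v=y\text{ in }\T\}.
\]
This function is Lipschitz and semiconcave in each variable. By the direct method, there are densities $m_1,\dots,m_N$ with the same mass as $m_0$ that minimize
\begin{equation}\label{discrete}
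\sum_{i=1}^N\Big(\cT(m_{i-1},m_i)+\tau\int_{\T}B_i(x,m_i)\Big)+\int_{\T}u_T\,m_N .
\end{equation}
Let $m^\tau=m_i$ on $(t_{i-1},t_i]$. Gluing optimal plans and moving with constant velocity during each step gives a measure $\eta^\tau$ on $\Gamma$ for which \eqref{discrete} equals $\int A\dd\eta^\tau+\int_QB(m^\tau)$.

As competitors, take the averages of $m$ over the intervals $(t_{i-1},t_i)$. These are the laws of $\gamma(t_{i-1}+\sigma)$, where $\gamma$ is distributed according to a minimizer $\eta$ of $\cK$ and $\sigma$ is uniform in $(0,\tau)$. By Jensen's inequality, their total transport cost is at most $\iint L(\dot\gamma)\dd t\dd\eta+O(\tau)$. The corresponding step function converges to $m$ in $L^{1+q}$, and the last average converges narrowly to $m(T)$. Hence the minimum of \eqref{discrete} is at most $\min\cK+o(1)$.

In particular the kinetic energy of $\eta^\tau$ stays bounded, so $m^\tau-m^{\eta^\tau}\to0$ in distributions. Lemma \ref{lem:convex}(b) gives $m^\tau\to m$ in $L^{1+q}(Q)$.

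\emph{Step 2: optimality conditions.}
Fix $1\le i<N$. By Kantorovich duality \cite[Theorem 5.10]{V}, the part of \eqref{discrete} that depends on $\mu=m_i$ is the maximum of
\[
\int(\alpha+\beta)\mu+\int\alpha^c\,m_{i-1}+\int\beta^c\,m_{i+1}+\tau\int B_i(x,\mu)
\]
over pairs $(\alpha,\beta)$ of $\operatorname{Lip}(c_\tau)$-Lipschitz functions vanishing at the origin. Here $\alpha^c,\beta^c$ are the appropriate $c_\tau$-transforms. The expression is continuous and convex in $\mu\in L^{1+q}$. It is continuous and concave in $(\alpha,\beta)$, which ranges over a compact convex set. The minimax theorem \cite{Si} therefore gives a pair $(\alpha,\beta)$ that forms a saddle point with $m_i$.

Thus $\alpha$ and $\beta$ are Kantorovich potentials, and $m_i$ minimizes $\int\big((\alpha+\beta)\mu+\tau B_i(x,\mu)\big)$ under the mass constraint. It follows that for some constant $\lambda$,
\begin{equation}\label{EL}
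b_i(x,m_i)=\max\big\{b_i(x,0),\ (\lambda-\alpha-\beta)/\tau\big\}\qquad\text{a.e.}
\end{equation}
Replacing $\alpha,\beta$ by their double transforms increases them without changing them $m_i$-a.e. This preserves \eqref{EL}, so we may assume that they are semiconcave. For $i=N$, the same argument gives \eqref{EL} with $\beta=u_T$. We use the continuous version of $m_i$ defined by \eqref{EL}.

From now on let $(t_{i-1},t_i)\subset I$, with $1<i<N$ in case (I). Set
\[
v^+=DL^*(-D\beta),\qquad v^-=DL^*(D\alpha),\qquad X^\pm(x)=x\pm\tau v^\pm(x).
\]
Suppose that $i<N$ and that an optimal plan sends $x$ to $x+\tau v$ at cost $\tau L(v)$. Then $x'\mapsto\tau L(v+(x-x')/\tau)-\beta(x')$ is minimal at $x'=x$. By Alexandrov's theorem, for $m_i$-a.e.\ $x$ we get $v=v^+(x)$ and $\tau D^2\beta\le D^2L(v)$. Hence $X^+$ pushes $m_i$ to $m_{i+1}$, and
\[
DX^+=D^2L(v^+)^{-1}\big(D^2L(v^+)-\tau D^2\beta\big)
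\]
has nonnegative real eigenvalues $m_i$-a.e. The same holds for $X^-$, which pushes $m_i$ to $m_{i-1}$, also when $i=N$. The target measures are absolutely continuous, so the area formula for approximately differentiable maps \cite[Section 5.5]{AGS} yields
\begin{equation}\label{jacobian}
m_{i\pm1}(X^\pm)\det DX^\pm\ge m_i\qquad m_i\text{-a.e.}
\end{equation}

\emph{Step 3: a discrete convexity inequality.}
Write $l_i=l(t_i)$, $P_i=(m_i-l_i)_+$, and $E_i=\int m_i\Theta(\log(m_i/l_i))$. By \eqref{EL}, the function
\[
b_i(x,l_i+P_i)=\max\{b_i(x,l_i),(\lambda-\alpha-\beta)/\tau\}
\]
is Lipschitz. Since $b_i$ is $C^1$ with $\partial_\rho b_i>0$ for $\rho\ge l_i$, the function $P_i$ is Lipschitz too.

With $\dv$ denoting the pointwise divergence, we have $\log\det DX^\pm\le\tr(DX^\pm-I)=\pm\tau\dv v^\pm$. Using \eqref{jacobian}, the monotonicity of $\Theta$, and then its convexity, we find
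\[
E_{i\pm1}\ge\int m_i\,\Theta\Big(\log\frac{m_i}{l_i}\mp\tau(\dv v^\pm+\kappa)\Big)\ge E_i\mp\tau\int P_i(\dv v^\pm+\kappa).
\]
If we mollify $\alpha$ and $\beta$, the corresponding functions $\pm\dv v^\pm$ are uniformly bounded below by semiconcavity, and they converge a.e. Fatou's lemma and an integration by parts give $\pm\int P_i\dv v^\pm\le\mp\int DP_i\cdot v^\pm$. Therefore
\begin{equation}\label{tangent}
E_{i\pm1}-E_i\ge\pm\tau\int\big(DP_i\cdot v^\pm-\kappa P_i\big).
\end{equation}
In case (G), define $E_{N+1}=E_N$. Then \eqref{tangent} also holds for $i=N$ with the upper sign, because the right side equals $-\tau\int P_N(\dv v^++\kappa)\le0$.

By \eqref{EL}, almost everywhere on $\{m_i>l_i\}$ we have
\[
v^+-v^-=M(-D\beta-D\alpha)=\tau M\big(\partial_\rho b_i\,Dm_i+D_xb_i\big),
\]
where $M$ is an average of matrices $D^2L^*$. Add the two inequalities \eqref{tangent} and use Young's inequality. With $w_i=(e^{-\kappa t_i}m_i)^{(1+q)/2}$, this gives
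\begin{align*}
\frac{E_{i+1}-2E_i+E_{i-1}}{\tau^2}&\ge\int_{\{m_i>l_i\}}\big(c\,m_i^{q-1}|Dm_i|^2-C\Lambda m_i^q|Dm_i|\big)\\
&\ge c\int|D(w_i-k)_+|^2-C\Lambda^2\int_{\{w_i\ge k\}}w_i^2 .
\end{align*}

\emph{Step 4: passage to the limit.}
Let $\zeta\ge0$ be smooth on $[0,T]$, with compact support in $I$ in case (I), and constant near $T$ in case (G). Multiply by $\tau\zeta(t_i)$ and sum by parts. In case (G), the boundary terms are nonpositive because $E_0=0$ and $E_{N+1}=E_N$. Now let $\tau\to0$, using Step 1 and weak lower semicontinuity for the gradient term:
\[
c\int_I\zeta\int_{\T}|D(w-k)_+|^2\le\int_I\zeta''E+C\Lambda^2\int_I\zeta\int_{\{w\ge k\}}w^2 .
\]
Note that $E(t)\le C\int_{\{w\ge k\}}w^2$. Let $\chi$ be a cutoff in $I$, equal to $1$ on $I^s$, with $|\chi'|+|\chi''|\le Cs^{-2}$. In case (G), take $\chi=1$. The choice $\zeta=\chi$ bounds the gradient term in \eqref{energy}.

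Next, let $t_0\in I^s\cap(0,T)$ be a Lebesgue point of $E$. Take $\zeta=\chi(t)\min\{t,t_0\}$, with the corner rounded off. As the rounding is removed, $\zeta''$ tends to $-\delta_{t_0}+O(s^{-2})$. This bounds $E(t_0)$.
\end{proof}

\subsection{Boundedness of the density}

\begin{proposition}\label{pr:bounded}
Let $b$ satisfy Assumption \ref{as:phi} and \eqref{b modulus}, with $\omega$ satisfying \eqref{dini}. Let $m$ be the optimal density for $(b,u_T,m_0)$.
\begin{enumerate}
\item For every compact interval $I_*\subset(0,T)$ there are $\eps_*,C_*>0$, independent of $u_T$ and $m_0$, with the following property. If $l\ge1$ and $\int_{Q\cap\{m>l\}}m^{1+q}\le\eps_*$, then $m\le C_*l$ on $I_*\times\T$.
\item If $m_0$ is bounded and $u_T\in C^2$, then $m\in L^\infty(Q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work in case (I) for the first assertion and in case (G) for the second. Set
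\[
Y(k,I)=\int_I\int_{\{w>k\}}w^2,\qquad n=3d+4 .
\]
We will find $K\ge1$ and $\eps_0>0$ such that for $k\ge k_*$, $\eps\le\eps_0$, and $\delta=K(\omega(\eps)+\eps)$,
\begin{equation}\label{recursion}
Y(k,I)\le\eps^n\quad\Longrightarrow\quad Y\big((1+3\delta)k,\,I^\eps\big)\le(\eps/2)^n .
\end{equation}
The constants $C$ below do not depend on $K$. We choose $\eps_0$ after $K$, and in particular small enough that $\delta\le1$. Write $Y=Y(k,I)$ and $k_j=(1+j\delta)k$.

\emph{Smoothing the cost at high densities.}
Let $b_\eps$ be the mollification of $b$ in $x$ at scale $\eps$. For $\rho\ge1$, we have $|b_\eps-b|\le\omega(\eps)\rho^q$ and $|D_xb_\eps|\le C\eps^{-1}\rho^q$. Take a smooth $\theta$ with $\theta=0$ on $[0,k]$, $\theta=1$ on $[k_1,\infty)$, and $0\le\theta'\le2/(k\delta)$. Define
\[
\tilde b=b+\mathbf 1_I(t)\,\theta\big((e^{-\kappa t}\rho)^{\frac{1+q}2}\big)\,(b_\eps-b).
\]
The derivative $\partial_\rho\tilde b$ differs from a convex combination of $\partial_\rho b$ and $\partial_\rho b_\eps$ by at most $C\omega(\eps)\delta^{-1}\rho^{q-1}\le CK^{-1}\rho^{q-1}$. For large $K$, therefore, $\tilde b$ satisfies Assumption \ref{as:phi} with constant $2C_0$.

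Let $\tilde m$ be the optimal density for $(\tilde b,u_T,m_0)$, and define $\tilde w$ accordingly. Adding the inequalities \eqref{VI} for the two problems gives
\[
\int_Q\big(\tilde b(m)-\tilde b(\tilde m)\big)(m-\tilde m)\le\int_Q\big(\tilde b(m)-b(m)\big)(m-\tilde m)\le\omega(\eps)\int_I\int_{\{w>k\}}m^q|m-\tilde m| .
\]
By \eqref{bregman}, the left side is at least $c\int_Q|w-\tilde w|^2$. On the right,
\[
m^q|m-\tilde m|\le C(w+\tilde w)|w-\tilde w|\le Cw|w-\tilde w|+C|w-\tilde w|^2 .
\]
Since $\omega(\eps)\le\delta/K\le1/K$, the last term can be absorbed for large $K$. We obtain
\begin{equation}\label{stability}
\int_Q|w-\tilde w|^2\le C\omega(\eps)^2Y\le CK^{-2}\delta^2Y .
\end{equation}

\emph{Estimating the smoothed problem.}
Where $w>k$ we use $\tilde w\le w+|w-\tilde w|$. Where $w\le k$ and $\tilde w\ge k_1$, we have $\tilde w\le2\delta^{-1}|w-\tilde w|$. Thus \eqref{stability} implies $\int_I\int_{\{\tilde w\ge k_1\}}\tilde w^2\le CY$. Apply Lemma \ref{lem:energy} to $\tilde b$ at level $k_1$, with $s=\eps$ and $\Lambda=C/\eps$:
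\[
\operatorname*{ess\,sup}_{I^\eps}\tilde E+\int_{I^\eps}\!\int_{\T}|D(\tilde w-k_1)_+|^2\le C\eps^{-2}Y .
\]
The integrand of $\tilde E$ is at least $c\delta^2\ge c\eps^2$ where $\tilde w>k_2$. Hence for a.e.\ $t\in I^\eps$,
\[
|\{\tilde w(t)>k_2\}|\le C\eps^{-4}Y\le C\eps^{3d}\le\tfrac12 .
\]
By the Sobolev--Poincar\'e inequality, $\int z^2\le C|\{z\ne0\}|^{2/d}\int|Dz|^2$ whenever $z\in H^1(\T)$ and $|\{z\neq0\}|\le\frac12$. Therefore
\begin{equation}\label{gain}
\int_{I^\eps}\!\int_{\T}(\tilde w-k_2)_+^2\le C\eps^4Y\le CK^{-2}\delta^2Y .
\end{equation}

\emph{Iteration.}
Where $w>k_3$, we have $\delta w/4\le w-k_2\le|w-\tilde w|+(\tilde w-k_2)_+$. So \eqref{stability} and \eqref{gain} give $Y(k_3,I^\eps)\le CK^{-2}Y$. Choosing $K$ with $CK^{-2}\le2^{-n}$ proves \eqref{recursion}.

Start from the full time interval and a level $k\ge k_*$ with $Y\le\eps_0^n$. Apply \eqref{recursion} successively with $\eps_j=2^{-j}\eps_0$. The levels increase to
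\[
k\prod_{j\ge0}\Big(1+3K\big(\omega(\eps_j)+\eps_j\big)\Big),
\]
which is finite by \eqref{dini}, while $Y$ tends to zero. So $w$ is bounded by this number on $[2\eps_0,T-2\eps_0]\times\T$ in case (I), and on $Q$ in case (G). For (1), take $\eps_0$ small in terms of $I_*$ and put $\eps_*=\eps_0^n$. For (2), a starting level exists because $w\in L^2(Q)$.
\end{proof}

\subsection{Equilibria with bounded density}

Given a bounded density $m$ on $[t_0,T]\times\T$, let $h=b(m)$ and define the value function
\[
u(t,x)=\inf_{\gamma(t)=x}\Big\{\int_t^T\big(L(\dot\gamma)+\hat h(s,\gamma)\big)\dd s+u_T(\gamma(T))\Big\}.
\]
It is bounded. By dynamic programming,
\begin{equation}\label{dpp}
u(t,\gamma(t))\le\int_t^{t'}\big(L(\dot\gamma)+\hat h(s,\gamma)\big)\dd s+u(t',\gamma(t'))\qquad(t<t')
\end{equation}
for every curve, with equality along optimal curves.

The function $u$ is continuous on $[t_0,T]\times\T$. Indeed, by Jensen's inequality, $u(t,x)$ differs by at most $\|h\|_\infty(t'-t)$ from
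\[
\inf_{y\in\R^d}\Big\{(t'-t)L\Big(\frac{y-x}{t'-t}\Big)+u(t',y)\Big\}.
\]
This expression is continuous in $(t,x)$ for $t<t'$, and we may take $t'-t$ arbitrarily small. For $t'=T$, it converges uniformly to $u_T$ as $t\uparrow T$.

A \emph{bounded equilibrium on $[t_0,T]$} is a finite measure on curves that has a bounded density $m$ and is concentrated on optimal curves for the associated $u(t_0,\cdot)$. The next lemma is essentially known \cite{AF,BCS,S}. We include a proof suited to our setting.

\begin{lemma}\label{lem:bounded eq}
A minimizer $\eta$ of $\cK$ with bounded density is a bounded equilibrium.
\end{lemma}

\begin{proof}
Write $J(\gamma)=A(\gamma)+\int_0^T\hat h(t,\gamma)\dd t$ and fix $\eps>0$. The Jankov--von Neumann selection theorem \cite[Theorem 18.1]{K} gives a measurable family of curves $\gamma_x$ with $\gamma_x(0)=x$ and $J(\gamma_x)\le u(0,x)+\eps$. Their kinetic energies are uniformly bounded.

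Let $\gamma$ be distributed according to $\eta$, put $x=\gamma(0)$, and let $z$ be independent and uniform in the unit ball. Lift $\gamma$ and $\gamma_x$ to $\R^d$ with the same initial point. For small $\sigma,r>0$, let $\eta'$ be the law of
\[
\gamma+\chi_2\,(\gamma_x-\gamma)+r\chi_1z,\qquad\chi_1(t)=\min\{t/\sigma,1\},\quad\chi_2(t)=\min\{(t/\sigma-1)_+,1\}.
\]
Its density is at most $\|m\|_\infty$ for $t\le\sigma$ and at most $Cr^{-d}$ afterwards, so $\eta'\in\sM(m_0)$. The cost of the new curve on $[0,2\sigma]$ is at most
\[
C\Big(\sigma+\frac{r^2}\sigma+\int_0^{2\sigma}\big(|\dot\gamma|^2+|\dot\gamma_x|^2\big)\dd t\Big).
\]
On $[2\sigma,T]$ the curve is $\gamma_x+rz$, and its running cost averaged over $z$ is $L(\dot\gamma_x)+h_r(t,\gamma_x)$.

By \eqref{fubini} and \eqref{VI}, $\int J\dd\eta\le\int J\dd\eta'$. Let $r\to0$, using Fatou's lemma and the bound on $h$, and then let $\sigma\to0$ and $\eps\to0$. This gives $\int J\dd\eta\le\int u(0,\cdot)\,m_0$. Since $J(\gamma)\ge u(0,\gamma(0))$ for every $\gamma$, equality holds $\eta$-a.e.
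\end{proof}

\begin{lemma}\label{lem:comparison}
Let $\eta_1,\eta_2$ be bounded equilibria on $[t_0,T]$ for the same $b$, with densities $m_1,m_2$ and value functions $u_1,u_2$. If $m_1(t_0)\le m_2(t_0)$ and $u_1(T,\cdot)\le u_2(T,\cdot)$, then $u_1\le u_2$.
\end{lemma}

\begin{proof}
Put $z=u_1-u_2$, $h_j=b(m_j)$, and $O=\{z>0\}$. The set $O$ is relatively open and does not meet $\{t=T\}$. By \eqref{dpp}, $\eta_1$-a.e.\ curve satisfies
\[
z(t,\gamma(t))-z(t',\gamma(t'))\ge\int_t^{t'}(\hat h_1-\hat h_2)(s,\gamma)\dd s\qquad(t<t'),
\]
and $\eta_2$-a.e.\ curve satisfies the reverse inequality. Sum over the components of $\{t:(t,\gamma(t))\in O\}$ and integrate over the curves. We obtain
\[
\int_O(h_1-h_2)m_1\le\int_{\T}z_+(t_0)\,m_1(t_0)\le\int_{\T}z_+(t_0)\,m_2(t_0)\le\int_O(h_1-h_2)m_2 .
\]
Since $b$ is strictly increasing, $m_1=m_2$ a.e.\ in $O$. As $O$ is open, for a.e.\ $t$ we have $\hat h_1(t,\cdot)=\hat h_2(t,\cdot)$ at every point of the slice of $O$.

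Suppose $(t,x)\in O$. Follow a curve that is $\eps$-optimal for $u_2(t,x)$ until it first leaves $O$, at which point $z=0$. The two running costs agree along this arc, so \eqref{dpp} gives $z(t,x)\le\eps$. Since $\eps$ is arbitrary, $O$ is empty.
\end{proof}

\subsection{Optimality among all curves}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eta$, $b$, $u_T$, and $h$ be as in Lemma \ref{lem:reduction}, and put $m=m^\eta$. Proposition \ref{pr:bounded}(1) shows that $m$, and hence $h$, is bounded locally in $(0,T)$. It remains to prove that $\eta$ is an equilibrium.

\emph{Approximation from below.}
Let $m_0^n=\min\{m_0,n\}$, and let $u_T^n\in C^2$ increase uniformly to $u_T$. Let $\eta_n$ be a minimizer for $(b,u_T^n,m_0^n)$, with density $m_n$ and $h_n=b(m_n)$. By Proposition \ref{pr:bounded}(2) and Lemma \ref{lem:bounded eq}, $\eta_n$ is a bounded equilibrium. By Lemma \ref{lem:comparison}, the value functions $u_n$ increase with $n$.

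The measures $(m_0^n/m_0)(\gamma(0))\,\eta$ belong to $\sM(m_0^n)$ and increase to $\eta$. Using them as competitors gives $\limsup\cK(\eta_n)\le\cK(\eta)$. By Lemma \ref{lem:convex}(b), $m_n\to m$ in $L^{1+q}$ and $\int A\dd\eta_n\to\int A\dd\eta$. Consequently $h_n\to h$ in $L^{(1+q)/q}$, and the total costs converge:
\begin{equation}\label{total cost}
\int_{\T}u_n(0,\cdot)\,m_0^n\longrightarrow\int_\Gamma J(\eta,\gamma)\dd\eta<\infty .
\end{equation}

\emph{A barrier at the final time.}
The functions $m_n^{1+q}$ are uniformly integrable. Proposition \ref{pr:bounded}(1) and narrow continuity in time therefore give a constant $M$ such that $m_n(T/2)\le M$ for all $n$. Fix $\eps>0$ and choose $\bar u_T\in C^2$ with $u_T\le\bar u_T\le u_T+\eps$.

The problem on $[T/2,T]$ with data $(b,\bar u_T,M)$ has a bounded equilibrium. Let $\bar u$ be its value function, which is continuous. The restriction of $\eta_n$ to $[T/2,T]$ is also a bounded equilibrium. Lemma \ref{lem:comparison} gives $u_n\le\bar u$ on $[T/2,T]\times\T$ for every $n$.

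\emph{Comparison with an arbitrary curve.}
Let $\gamma\in\Gamma$, $0<s<T/2<s'<T$, and $j\le n$. Apply \eqref{dpp} for $u_n$ to the translate $\gamma+y$:
\[
u_j(s,\gamma(s)+y)\le\int_s^{s'}\big(L(\dot\gamma)+\hat h_n(t,\gamma+y)\big)\dd t+\bar u(s',\gamma(s')+y).
\]
Average over $y\in B_r$ and let $n\to\infty$. Then let $r\to0$, using the continuity of $u_j$ and $\bar u$, the bound on $h$ in $[s,s']\times\T$, and Fatou's lemma. The result is
\[
u_j(s,\gamma(s))\le\int_s^{s'}\big(L(\dot\gamma)+\hat h(t,\gamma)\big)\dd t+\bar u(s',\gamma(s')).
\]
The integrand is bounded below, so we may let $s\to0$ and $s'\to T$, and then $\eps\to0$. With $V=\sup_ju_j(0,\cdot)$, we conclude that
\[
V(\gamma(0))\le J(\eta,\gamma)\qquad\text{for every }\gamma\in\Gamma .
\]
On the other hand, \eqref{total cost} and monotone convergence give $\int Vm_0=\int J(\eta,\gamma)\dd\eta$. Thus $J(\eta,\gamma)=V(\gamma(0))$ for $\eta$-a.e.\ $\gamma$, and each such curve is optimal among all curves with its starting point.
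\end{proof}

\section{When can a minimizer fail to be an equilibrium?}\label{sec:sharp}

We now show that \eqref{dini} is sharp. The failure is not caused by our choice of the representative $\hat h$, because it occurs for every representative.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $q>0$, and $T>0$, and let $\omega$ be a modulus that violates \eqref{dini}. There is a positive function $a$ on $[0,T]\times\T$, with $|a(z)-a(z')|\le\omega(|z-z'|)$, such that the game with
\[
L(v)=\tfrac12|v|^2,\qquad\phi(t,x,\rho)=a(t,x)\rho^q,\qquad f=g=0,\qquad m_0=1
\]
has the following properties. Let $\eta$ be admissible, let $h^*:Q\to[0,\infty]$ be any Borel function equal a.e.\ to $a\,(m^\eta)^q$, and set $J^*(\gamma)=\int_0^T\big(\frac12|\dot\gamma|^2+h^*(t,\gamma)\big)\dd t$.
\begin{enumerate}
\item If $\eta$ minimizes $\cJ$, then every $x\in\T$ is the starting point of a curve $\gamma$ with $J^*(\gamma)\le\int J^*\dd\eta-1$.
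\item Whether or not it minimizes $\cJ$, the measure $\eta$ is not a Nash equilibrium for the cost $J^*$.
\end{enumerate}
\end{theorem}

These data satisfy Assumptions \ref{as:L}--\ref{as:omega} with $F=G=0$, and $\cJ$ has minimizers by Lemma \ref{lem:convex}.

\subsection{Preliminaries}

Throughout this section $\omega$ violates \eqref{dini}. Hence $\sum_j\omega(2^{-j})=\infty$, and $\omega(r)/r\to\infty$ as $r\to0$. For functions on $[0,T]\times\T$, we write
\[
\|W\|_\omega=\sup|W|+\sup_{z\ne z'}\frac{|W(z)-W(z')|}{\omega(|z-z'|)}.
\]
A \emph{configuration} is a triple $(u,m,\gamma)$, where $u,m$ are smooth on $[0,T]\times\T$ and $\gamma$ is a smooth curve, such that
\begin{gather*}
m>0,\qquad m(0)=1,\qquad\partial_tm=\dv(mDu),\qquad h:=-\partial_tu+\tfrac12|Du|^2>0,\\
p(t):=\dot\gamma(t)+Du(t,\gamma(t))\ne0,\qquad Z(t):=h(t,\gamma(t))-\tfrac12|p(t)|^2>0 .
\end{gather*}
Its \emph{coefficient} is $a=h/m^q$. Thus $(u,m)$ is a classical solution of the mean field game system with coupling $a\rho^q$, and $p$ is the velocity of $\gamma$ relative to the crowd. Every curve $\gamma'\in\Gamma$ satisfies
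\begin{equation}\label{verification}
\tfrac12|\dot\gamma'|^2+h(t,\gamma')=-\frac{\mathrm d}{\mathrm dt}u(t,\gamma')+\tfrac12|\dot\gamma'+Du(t,\gamma')|^2 .
\end{equation}
So in a configuration no curve does better than the crowd. Our plan is to concentrate the congestion paid along $\gamma$ on smaller and smaller sets of times. In the limit it is carried by a null set of times and no longer contributes to the cost.

\subsection{Changing the relative velocity}

The first lemma rescales $p$ by an arbitrary positive factor while barely changing the coefficient. It is the only place where we use $d\ge2$ and the failure of \eqref{dini}.

\begin{lemma}\label{lem:tube}
Let $(u,m,\gamma)$ be a configuration, let $\lambda:[0,T]\to(0,\infty)$ be smooth with $\lambda(0)=1$, and let $\eps>0$. There is a configuration $(\tilde u,\tilde m,\gamma)$ such that
\[
\tilde p=\lambda p,\qquad\tilde Z=Z,\qquad\|\log\tilde a-\log a\|_\omega\le\eps ,
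\]
and $\tilde u(t,\cdot)=u(t,\cdot)$ whenever $\lambda(t)=1$.
\end{lemma}

\begin{proof}
Let $\nu>0$ be small and set $\mu_j=\nu\,\omega(2^{-j})$. Choose $j_0\ge2$ such that $2^{-j}\le\mu_j$ for $j\ge j_0$. Then choose numbers $\delta_j\in[0,\mu_j]$ for $j\ge j_0$, only finitely many of them nonzero, with $\sum_j\delta_j=1$. The constants below depend on the configuration, $\lambda$, and $\omega$, but not on $\nu$, $j_0$, or the $\delta_j$. Near the curve we use the coordinates $(t,y)$ with $y=x-\gamma(t)$, and $\partial_t$ is taken at fixed $y$.

\emph{Step 1: the layers.}
For $j\ge j_0$, define
\[
p_j=\Big(1+(\lambda-1)\sum_{j_0\le i<j}\delta_i\Big)p,\qquad H_j=Z+\tfrac12|p_j|^2 .
\]
Both $|p_j|$ and $H_j$ lie between two positive constants, and $H_{j_0}=h(t,\gamma(t))$. Since $d\ge2$, there is a unique symmetric matrix $S_j(t)$, acting as a scalar on $p(t)^\perp$, such that
\[
S_jp_j=p_{j+1}-p_j,\qquad\tr S_j=-q^{-1}\log(H_{j+1}/H_j).
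\]
This matrix and its first two derivatives are $O(\delta_j)$, and it vanishes where $\lambda=1$. Fix $\chi\in C_c^\infty(B_1)$ with $\chi=1$ on $B_{1/2}$, and set
\[
\Xi_j=\tfrac12\chi(2^jy)\,y\cdot S_jy,\qquad\psi_j=p_j\cdot D\Xi_j,\qquad\beta_j=-\Delta\Xi_j .
\]
Then
\begin{equation}\label{layer}
\Delta\psi_j+p_j\cdot D\beta_j=0,\qquad 2^j|\partial_t^iD^k\psi_j|+|\partial_t^iD^k\beta_j|\le C\delta_j2^{kj}\quad(i,k\le2).
\end{equation}
For $|y|\le2^{-j-1}$, we have $\psi_j=(p_{j+1}-p_j)\cdot y$ and $q\beta_j=\log(H_{j+1}/H_j)$. Let $\psi=\sum\psi_j$ and $\beta=\sum\beta_j$. On the shell $\Sigma_j=\{2^{-j-1}\le|y|\le2^{-j}\}$ the sums telescope:
\begin{equation}\label{telescope}
\psi=(p_j-p)\cdot y+\psi_j,\qquad q\beta=\log(H_j/H_{j_0})+q\beta_j .
\end{equation}
We take
\[
\tilde u=u+\psi,\qquad\tilde m=m\,e^{\beta+\xi},
\]
where $\xi$ will be determined by the continuity equation. Since $\psi=(\lambda-1)p\cdot y$ near $y=0$, we have $\tilde p=\lambda p$.

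\emph{Step 2: the new flow.}
Put $P(t,y)=\dot\gamma(t)+Du(t,\gamma(t)+y)$, so that $P(t,0)=p(t)$. Trajectories of $-D\tilde u$ solve $\dot y=-(P+D\psi)$. By \eqref{layer} and \eqref{telescope}, $P+D\psi$ is bounded. Up to an error $O(|y|+\nu)$, it equals $p(t)$ times a factor between $1$ and $\lambda(t)$. Hence there is $r_*>0$ such that, for all small $\nu$,
\[
\dot y(t)\cdot p(t_0)\le-c\qquad\text{whenever }|y(t)|\le r_*\text{ and }|t-t_0|\le r_* .
\]
A trajectory with $|y(t_0)|\le2^{-j_0}$ satisfies this inequality during a window $[t_0,t_0+c']$ of fixed length. At most $T/c'+1$ such windows cover all of its visits to the tube $\{|y|\le2^{-j_0}\}$. Therefore
\begin{equation}\label{occupation}
\text{every trajectory spends time at most }C2^{-j}\text{ in }\{|y|\le2^{-j}\},\qquad j\ge j_0 .
\end{equation}
Since $|D^2\tilde u|\le C+C\sum_j\delta_j2^j\mathbf 1_{\{|y|\le2^{-j}\}}$, the integral of $|D^2\tilde u|$ along any trajectory is at most $C$. By Gronwall's lemma, all the flow maps have derivatives bounded by $C$.

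\emph{Step 3: the correction to the density.}
The continuity equation for $m$ reads $(\partial_t-P\cdot D)\log m=\Delta u$. So the equation for $\tilde m$ holds exactly when the derivative of $\xi$ along the new flow equals
\[
R=\Delta\psi+(P+D\psi)\cdot D\beta+D\psi\cdot D\log m-\partial_t\beta .
\]
The function $D\beta_j$ is supported in $\Sigma_j$. Using \eqref{telescope} and the identity in \eqref{layer}, we get $R=\sum R_j$, where
\[
R_j=D\psi_j\cdot D\beta_j+(P-p)\cdot D\beta_j+D\psi_j\cdot D\log m-\partial_t\beta_j .
\]
This term is supported in $\{|y|\le2^{-j}\}$. Since $\delta_j+2^{-j}\le2\mu_j$, it satisfies
\[
|R_j|\le C\delta_j\mu_j2^j,\qquad|DR_j|\le C\delta_j\mu_j4^j .
\]
Let $\xi_j(t,x)$ be the integral of $R_j$ from time $0$ to time $t$ along the trajectory through $(t,x)$, and put $\xi=\sum\xi_j$. Then $\tilde m$ is smooth and positive, solves the continuity equation, and equals $1$ at $t=0$.

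Step 2 gives $|\xi_j|\le C\delta_j\mu_j$ and $|D\xi_j|\le C\delta_j\mu_j2^j$. The transport equation for $\xi_j$ gives the latter bound for its time derivative as well. Thus, at two points of $[0,T]\times\T$ at distance $s$, the values of $\xi_j$ differ by at most
\[
C\delta_j\mu_j\min\{1,2^js\}\le C\delta_j\,\nu\,\omega(s).
\]
Here we used that $\omega$ is nondecreasing and $\omega(r)/r$ is nonincreasing. Summing over $j$ yields $\|\xi\|_\omega\le C\nu$.

\emph{Step 4: the new coefficient.}
We have $\tilde h=h-\partial_t\psi+P\cdot D\psi+\frac12|D\psi|^2$. On $\Sigma_j$, by \eqref{telescope}, this becomes
\[
\tilde h-H_j=(h-H_{j_0})-\partial_t\psi+(P-p)\cdot D\psi+p_j\cdot D\psi_j+\tfrac12|D\psi_j|^2 .
\]
The first three terms are $O(2^{-j})$, with first derivatives in $(t,y)$ of size $O(1)$. The last two are $O(\delta_j)$, with first derivatives of size $O(\delta_j2^j)$. In particular, $\tilde h>0$ for small $\nu$. Letting $j\to\infty$ gives $\tilde h(t,\gamma(t))=Z+\frac12|\lambda p|^2$, so $\tilde Z=Z$.

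Let $W=\log\tilde h-\log h-q\beta$, which vanishes for $|y|\ge2^{-j_0}$. On $\Sigma_j$,
\[
W=\log(\tilde h/H_j)-\log(h/H_{j_0})-q\beta_j ,
\]
so $|W|\le C\mu_j$ and $|D_{t,y}W|\le C\mu_j2^j$ there. That is,
\[
|W|\le C\nu\,\omega(|y|),\qquad|D_{t,y}W|\le C\nu\,\omega(|y|)/|y| .
\]
Consider two points at distance $s$. If one of them has $|y|\le2s$, apply the first bound at both points. Otherwise the segment between them stays in $\{|y|\ge s\}$, and we apply the second bound. In either case the values of $W$ differ by at most $C\nu\,\omega(s)$.

The change from $(t,y)$ to $(t,x)$ is bi-Lipschitz, so $\|W\|_\omega\le C\nu$. Since $\log\tilde a-\log a=W-q\xi$, it suffices to take $\nu$ small.
\end{proof}

\subsection{Concentrating the cost in time}

When $|p|$ is large, a very small change in the velocity of $\gamma$ changes $Z$ by an amount of order one. This allows us to redistribute $Z$ in time.

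\begin{lemma}\label{lem:step}
Let $(u,m,\gamma)$ be a configuration, let $U\subset(0,T)$ be open, and let $\eps>0$. There are a configuration $(\tilde u,\tilde m,\tilde\gamma)$ and a finite union of closed intervals $\cC\subset U$ such that
\begin{enumerate}
\item $\tilde u=u$ and $\tilde\gamma=\gamma$ for $t$ outside a compact subset of $U$;
\item $\|\log\tilde a-\log a\|_\omega\le\eps$ and $\|\dot{\tilde\gamma}-\dot\gamma\|_\infty\le\eps$;
\item $|U\setminus\cC|\le\eps$, and $\tilde h(t,\tilde\gamma(t))\le1$ for $t\in\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a finite union of closed intervals $\cC'\subset U$ with $|U\setminus\cC'|\le\eps/2$. Choose $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\cC'$. Put $\eps'=\min\{1/2,\eps/(4T)\}$. Let $\theta$ be smooth, positive, and $1$-periodic with mean $1$, and such that $\theta\le1/(4\max Z)$ on $[0,1-\eps']$. Let $\theta_1$ be a periodic primitive of $\theta-1$.

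Let $M$ be large. First apply Lemma \ref{lem:tube}, with tolerance $\eps/2$ and with $\lambda-1$ compactly supported in $U$, to arrange that $|p|\ge M$ on the support of $\zeta$. This does not change $Z$ or $\gamma$. Keeping the same notation for the new configuration, replace its curve by
\[
\tilde\gamma=\gamma-\frac{\theta_1(Nt)}N\,\zeta Z\,\frac p{|p|^2}.
\]
Then $\dot{\tilde\gamma}=\dot\gamma+\alpha+O(1/N)$, where
\[
\alpha=-\big(\theta(Nt)-1\big)\,\zeta Z\,\frac p{|p|^2},\qquad|\alpha|\le\frac CM .
\]
Here $C$ is independent of $M$ and $N$, while the terms $O(1/N)$ may depend on $M$. The new relative velocity is $p+\alpha+O(1/N)$, and so
\[
\tilde Z=Z-p\cdot\alpha-\tfrac12|\alpha|^2+O(1/N)=Z\big(1-\zeta+\zeta\,\theta(Nt)\big)-\tfrac12|\alpha|^2+O(1/N).
\]
The first term on the right is at least $\min Z\cdot\min\theta>0$. It is at most $1/4$ on
\[
\cC=\{t\in\cC':Nt\in[0,1-\eps']+\mathbb Z\}.
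\]
Take $M$ large and then $N$ large. We obtain a configuration with $\|\dot{\tilde\gamma}-\dot\gamma\|_\infty\le\eps$ and $\tilde Z\le1/2$ on $\cC$, and we have $|U\setminus\cC|\le\eps$.

Finally, apply Lemma \ref{lem:tube} once more, with tolerance $\eps/2$ and $\lambda-1$ compactly supported in $U$, to make $|\tilde p|\le1$ on $\cC$. Then $\tilde h=\tilde Z+\frac12|\tilde p|^2\le1$ along the curve for $t\in\cC$.
\end{proof}

\subsection{The limiting game}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $K\ge1$ be a large constant, to be fixed in terms of $d$ and $T$. Start from
\[
u_0=K(T-t),\qquad m_0\equiv1,\qquad\gamma_0(t)=t\mathbf e,\qquad U_0=(T/2,T),
\]
where $\mathbf e$ is a unit vector. This is a configuration with $h_0=a_0=K$. Apply Lemma \ref{lem:step} to $(u_n,m_n,\gamma_n)$ and $U_n$ with $\eps_n=2^{-n-1}/(3K)$. Call the result $(u_{n+1},m_{n+1},\gamma_{n+1})$ and $\cC_n$, and set $U_{n+1}=U_n\setminus\cC_n$.

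The coefficients $a_n$ converge uniformly to a positive function $a$ with $\|\log(a/K)\|_\omega\le1/(3K)$. Hence $a\le3K$, and $a$ has modulus $\omega$. The curves $\gamma_n$ converge in $C^1$ to a curve $\gamma_\infty$ with speed at most $2$. For $t\notin U_n$, neither $h_j(t,\cdot)$ nor $\gamma_j(t)$ depends on $j\ge n$. Since $|U_n|\to0$, the limit $h(t,\cdot)=\lim h_n(t,\cdot)$ exists for a.e.\ $t$. We have $h=K$ for $t\le T/2$, and the disjoint sets $\cC_n$ cover almost all of $(T/2,T)$. By the smoothness of $h_{n+1}$, there are $r_n>0$ such that
\begin{equation}\label{corridor}
h(t,\gamma_\infty(t)+y)\le2\qquad\text{for }t\in\cC_n,\ |y|\le r_n .
\end{equation}

\emph{The average cost under a minimizer.}
Let $\eta_n$ be the law of the flow of $-Du_n$ started from the uniform distribution. Its density is $m_n$. Since $u_n(0,\cdot)=KT$ and $u_n(T,\cdot)=0$, identity \eqref{verification} shows that with running cost $h_n$ every curve costs at least $KT$, with equality $\eta_n$-a.e. Thus $\eta_n$ satisfies \eqref{VI}, and it minimizes the potential $\cJ_n$ with coefficient $a_n$.

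Because $a_n/a\to1$ uniformly, also $\cJ_n/\cJ\to1$ uniformly on admissible measures. So $(\eta_n)$ is a minimizing sequence for $\cJ$. If $\eta$ is any minimizer of $\cJ$, Lemma \ref{lem:convex}(b) shows that $m_n\to m^\eta$ in $L^{1+q}$ and that the kinetic energies converge. Therefore
\begin{equation}\label{mean cost}
h^*=a\,(m^\eta)^q=h\quad\text{a.e.},\qquad\int_\Gamma J^*\dd\eta=KT .
\end{equation}

\emph{A cheaper curve.}
Define $r(t)=\min\{t,T/2-t\}$ on $[0,T/2]$, $r(t)=\min\{r_n,\operatorname{dist}(t,\partial\cC_n)\}$ on $\cC_n$, and $r=0$ elsewhere. This function is $1$-Lipschitz and positive a.e. Given $x$, let $\gamma^x$ travel at constant speed along a shortest segment from $x$ to $\gamma_\infty(T/2)$ during $[0,T/2]$, and then follow $\gamma_\infty$. Consider the curves
\[
\gamma^{x,z}(t)=\gamma^x(t)+r(t)z,\qquad|z|\le1,
\]
all of which start at $x$. Since $r>0$ a.e., Fubini's theorem shows that for a.e.\ $z$ the functions $h^*$ and $h$ agree along $\gamma^{x,z}$ at almost every time. For such $z$, \eqref{corridor} gives
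\[
J^*(\gamma^{x,z})\le C(d,T)+\tfrac12KT+T,
\]
where $C(d,T)$ bounds the kinetic energy. Fix $K$ so large that the right side is at most $KT-1$. Together with \eqref{mean cost}, this proves (1).

\emph{Nonexistence of equilibria.}
Suppose that an admissible $\eta$ is an equilibrium for $J^*$. Given $\eta'\in\sM(m_0)$, couple $\eta$ and $\eta'$ so that the two curves have the same starting point. This gives $\int J^*\dd\eta\le\int J^*\dd\eta'$, which is \eqref{VI}. Hence $\eta$ minimizes $\cJ$. By (1) and the equilibrium property, $\eta$-a.e.\ curve costs at most $\int J^*\dd\eta-1$, which is impossible. This proves (2).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Without a local term, continuity of the couplings is enough to make every minimizer of the potential an equilibrium. For the class of congestion games studied here, in dimension $d\ge2$, a modulus of continuity guarantees this exactly when it satisfies the Dini condition. When the condition fails, a minimizer still satisfies the variational inequality \eqref{VI}, so no admissible population does better against its costs. A single player may nevertheless do better, by using passages too narrow for an admissible population.

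Several cases remain open. Our counterexample needs $d\ge2$ and a time-dependent coefficient multiplying $\rho^q$. It does not determine the sharp modulus in dimension one, for time-independent coefficients, or for a purely additive term $V(t,x)$. On the positive side, Lemma \ref{lem:energy} uses that $L$ is independent of $x$ and that there is no boundary, and the approximation from below uses that $m_0$ has a density. It would be interesting to know whether the Dini condition is still sufficient without these restrictions.

\end{document}
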